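# Automatic Differentiation for numerically stable programs: gradients of the intended function via low-rank correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Correctness theorems for Automatic Differentiation (AD) concern the function that a program literally computes. A numerical program is usually meant to approximate a different, smooth function, and AD can miss the gradient of that function completely. On bisection, for example, it returns zero.

We locate and correct this error for programs in an ML-family language. We assume that the intended function has a Lipschitz gradient and that the program is *stable*: it remains accurate under small rounding errors in its nonlinear operations and tests. The error of AD then lies, up to a small remainder, in the leading singular subspace of a matrix determined by the run. If this subspace has dimension $k$, a randomised algorithm in exact real arithmetic approximates the intended gradient with overhead $O(1+k)$. It needs no custom derivative rules.

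For rational programs we determine the worst-case overhead. Suppose that a program has $n$ inputs, is stable at precision $2^{-p}$ with error $2^{-3p/4}$, and does not overflow. Suppose also that its cost and algebraic degrees are at most $2^{p/100}$, and that it has $2^B$ execution paths. Then $p/20$ bits of the gradient can be computed with overhead $O(1+\min\{n,B/p\})$. This is optimal among randomised algebraic computation trees.

## Introduction

#### Literal and intended functions

Lucatelli Nunes and Vákár [LV22] prove dual numbers AD correct for a call-by-value language with higher-order functions, recursion and recursive types. Their theorem says that the transformed program computes the derivative of the partial function denoted by the original.

Their running example sums a Taylor series until a term falls below a cut-off $\varepsilon$. For the exponential series, such a program is constant on $|x|<\varepsilon$. AD returns $0$ there, as the theorem says it must, although the programmer meant $\exp$ and wanted $1$. Bisection is worse. It is locally constant wherever it is defined, so AD always returns $0$, however small the tolerance.

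#### AD and numerical approximation

This gap is a well-documented pitfall [HM+24]. The usual remedy is to recognise the algorithm and supply a derivative by hand. The generic alternative is finite differences, which cost about $n$ runs for $n$ inputs. One would like a method that

1. asks the programmer only for an accuracy guarantee;
2. applies to the whole of an ML-family language;
3. provably approximates the gradient of the intended function;
4. has the least possible overhead.

#### Our contributions

We give such a method for stable programs whose intended function has a Lipschitz gradient.

Theorem 4.4 bounds the error of AD in each direction, at every input where the program terminates. The bound uses a *sensitivity matrix* that is read off from the run. Theorem 5.1 turns this into an algorithm whose overhead is proportional to one plus the numerical rank of that matrix.

For rational programs without overflow, Theorem 6.3 bounds this rank in terms of branching and algebraic degree. Under the size restrictions of Definition 7.1, the resulting cost is a constant number of extra sweeps for every $p$ bits of branching. Theorem 7.2 shows that this trade-off is optimal. In particular, programs in that class with $O(p)$ tests and moderate degree obey a cheap gradient principle for their *intended* function, in any dimension.

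#### Why this matters, and where the difficulty lies

Uniform closeness of two functions says nothing about their derivatives. Existing positive results therefore assume something about the algorithm, typically that it iterates a contraction. We use instead a property that a numerical program needs in any case, namely that it survives rounding.

The results have three limitations. The differentiator itself uses exact real arithmetic, as in the semantics of [LV22]. The error bound for the algorithm contains polynomial factors in the cost, so it is asymptotic in nature. Finally, the programs witnessing optimality use exact additions of long numbers. We prove no lower bound for programs that must also tolerate rounded additions.

**Prerequisites.** We use the singular value decomposition, the area formula and elementary algebraic geometry. Three deeper results are stated where they are needed: Minami's estimate, Bézout's inequality and the Baur–Strassen theorem.

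**Convention.** Norms without a subscript are Euclidean. Outside the examples, implied constants are absolute. We normalise the Lipschitz constant of the intended gradient to $1$, which amounts to rescaling the output.

## 1 Key ideas

#### Stability

Let the program $t$ approximate $f$. We allow each nonlinear operation to commit a relative error $u$ and an absolute error $\nu$, and each test to misjudge numbers of size at most $\nu$. We call $t$ stable, with error $\varepsilon$, if every such run that terminates returns a value within $\varepsilon$ of $f$.

#### Dual numbers as rounding errors

Run the program on dual numbers, starting from $(x,v)$, and read each pair $(a,\dot a)$ as the ordinary number $a+\dot a$. This reading respects addition exactly. It respects multiplication up to the term $\dot a\dot b$, which is small enough to be a rounding error when $|\dot a|\lesssim\sqrt u|a|$ and $|\dot b|\lesssim\sqrt u|b|$. It respects a test of $a$ when $|\dot a|\le|a|$.

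We collect all these conditions into one inequality, $\|Jv\|_\infty\le1$. When it holds, *the dual numbers run at $(x,v)$ is a rounded run of the original program at $x+v$*. The accuracy guarantee therefore applies to it.

#### Correctness statement

**Theorem 1.1** (Theorem 4.4 in the main text). *Let $t$ stably approximate $f$ within $\varepsilon$ on the ball of radius $2\sqrt\varepsilon$ about $x$, and let $\nabla f$ be $1$-Lipschitz there. If $t$ terminates at $x$ and AD returns $g$, then every unit vector $v$ satisfies*
$$|\langle\nabla f(x)-g,\,v\rangle|\le2\varepsilon\|Jv\|_\infty+2\sqrt\varepsilon .$$

#### Correcting the error

AD can thus be badly wrong only in directions where $J$ is very large. Products with $J$ and $J^{\mathsf T}$ are ordinary forward and reverse sweeps, so a Krylov method can find these directions. We use finite differences along them and keep the answer of AD in all other directions.

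#### Counting the bad directions

If $J$ has $k$ very large singular values at a typical point, then the program resolves its input finely in $k$ independent directions. This takes $2^{\Omega(kp)}$ execution paths, or a comparable algebraic degree. A program with $2^B$ paths and moderate degree should therefore have $k=O(1+B/p)$. For rational programs without overflow, the area formula makes this precise.

## 2 Overview

- Section 3 defines rounded runs and stability, and isolates the one fact we need about the language.
- Section 4 constructs the sensitivity matrix and proves the error bound.
- Section 5 gives the correction algorithm.
- Section 6 bounds the rank for rational programs.
- Section 7 deduces the worst-case overhead and proves that it is optimal.

Sections 3–5 treat the primitive operations schematically.

## 3 Rounded runs and tapes

### 3.1 The language

We use the source language of [LV22] with the usual deterministic call-by-value reduction. Only two reduction rules inspect a numeral:

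- $\mathrm{op}(a)$ reduces to the value of a differentiable function with open domain, and is stuck outside that domain;
- $\mathbf{sign}(a)$ reduces to *negative* or *positive*, and is stuck at $0$.

Primitives have at most two operands. Sums, differences and multiplications by fixed scalars are *linear*. All other primitives are *nonlinear*.

We consider programs $x:\mathbf{real}^n\vdash t:\mathbf{real}$, and regard any further real data as constants of $t$. Reduction under these rules is the *exact run*, and its result is $t(x)$. Its *cost* is the number of operations and tests executed. Its *path* is the sequence of test outcomes.

We say that $t$ has *cost at most $T$ on $U$* if $n\le T$ and the exact run terminates with cost at most $T$ at almost every point of $U$.

### 3.2 Stability

Fix $0<\nu\le u\le1/4$.

**Definition 3.1** (Rounded run). In a *rounded run*:

- linear operations are exact;
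- a nonlinear $\mathrm{op}(a)$, with $a$ in its domain, may reduce to any $c$ such that $|c-\mathrm{op}(a)|\le u|\mathrm{op}(a)|+\nu$;
- $\mathbf{sign}(a)$ may answer *negative* if $a\le\nu$, and may answer *positive* if $a\ge-\nu$.

**Definition 3.2** (Stable approximation). The program $t$ *stably approximates $f$ within $\varepsilon$ on $U$* if every terminating rounded run at any $y\in U$ returns a number within $\varepsilon$ of $f(y)$.

Exact runs are rounded runs. We do not require rounded runs to terminate. The standard floating-point model with underflow [Hig02] also perturbs linear operations. An error analysis in that model therefore establishes Definition 3.2, provided that it allows tested numbers to be off by $\nu$.

### 3.3 Tapes

Consider a terminating exact run at $x$. Label each numeral by its origin: an input, a constant, or the execution of an operation. We call these origins *nodes*. Copies of a numeral keep its label.

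The *tape* records the operand nodes of each operation, the operand node and outcome of each test, and the output node. It depends only on the path. The inputs with a given tape form an open set, on which each node $j$ computes a differentiable function $a_j$. We write $g=\nabla a_{\mathrm{out}}(x)$. This is the gradient that AD returns.

**Lemma 3.3** (Replay). *Assign a real number to every node of a tape, keeping the constants. Suppose that every recorded operation, and every recorded test with its outcome, obeys Definition 3.1. Then $t$ has a rounded run on the assigned inputs that returns the number assigned to the output node.*

*Proof.* In every term of the exact run, replace each numeral by the number assigned to its label. Steps other than operations and tests do not inspect numerals, so they remain valid. Operations and tests become rounded steps by hypothesis. ∎

This is all we use about functions, recursion and recursive types.

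## 4 The error of AD

### 4.1 The sensitivity matrix

**Definition 4.1** (Weights). *Weights* for a nonlinear primitive at $a$ are numbers $w_i\ge0$, one for each operand, with the following property. If $w_i|h_i|\le1$ for all $i$, then in a rounded run $\mathrm{op}(a+h)$ may reduce to $\mathrm{op}(a)+\langle\nabla\mathrm{op}(a),h\rangle$.

A test of $a$ has weight $w=1/(|a|+\nu)$. If $w|h|\le1$, then a rounded test of $a+h$ may give the same answer as the exact test of $a$.

Weights always exist, by continuity and because $\nu>0$. We assume that each primitive comes with weights and partial derivatives that are computable at constant cost.

**Lemma 4.2.** *The following are weights.*

1. *For the product $ab$: the numbers $\dfrac{2}{\sqrt u\,(|a|+\mu)}$ and $\dfrac{2}{\sqrt u\,(|b|+\mu)}$, where $\mu=\dfrac{\nu}{1+|a|+|b|}$.*
2. *For the reciprocal $1/a$: the number $1/(\sqrt u\,|a|)$.*
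3. *For $\exp$: the number $1/\sqrt u$.*

*Proof.* (1) Put $a'=a+h_1$ and $b'=b+h_2$. The linearisation equals $a'b'-h_1h_2$. Since $\sqrt u/2\le1/4$, we have $|h_1|\le\sqrt u(|a'|+\mu)$, and likewise for $h_2$. We also have $|a'|+|b'|+\mu\le2(1+|a|+|b|)$. Hence
$$|h_1h_2|\le u|a'b'|+u\mu(|a'|+|b'|+\mu)\le u|a'b'|+\nu .$$

(2) The linearisation equals $(1-h^2/a^2)/(a+h)$, and $h^2/a^2\le u$.

(3) For $|h|\le1/2$ we have $|1-(1+h)e^{-h}|\le h^2$. ∎

The *sensitivity matrix* $J=J(x)$ has one row for each operand of each nonlinear operation or test on the tape. If the operand is node $j$ and has weight $w$, the row is $w\nabla a_j(x)^{\mathsf T}$.

For a run of cost at most $T$, with $n\le T$, there are $m\le2T$ rows. A forward sweep over the tape computes $Jv$ and a reverse sweep computes $J^{\mathsf T}\omega$, each at cost $O(T)$ [GW08]. We write $r_\tau(x)$ for the number of singular values of $J(x)$ that exceed $\tau$.

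### 4.2 The error bound

**Lemma 4.3** (Fundamental lemma). *If $\|Jv\|_\infty\le1$, then $t$ has a rounded run at $x+v$ that returns $t(x)+\langle g,v\rangle$.*

*Proof.* Assign $a_j(x)+\langle\nabla a_j(x),v\rangle$ to node $j$. Constants keep their values, and the inputs become $x+v$. By the chain rule, each operation node receives the linearisation of that operation. For a linear operation this is the exact value. For nonlinear operations and tests, $\|Jv\|_\infty\le1$ is the hypothesis of Definition 4.1. Now apply Lemma 3.3. ∎

**Theorem 4.4** (Error of AD). *Suppose that, on the closed ball of radius $2\sqrt\varepsilon$ about $x$, the function $f$ has a $1$-Lipschitz gradient and $t$ stably approximates $f$ within $\varepsilon$. If the exact run at $x$ terminates, then every unit vector $v$ satisfies*
$$|\langle\nabla f(x)-g,\,v\rangle|\le2\varepsilon\|Jv\|_\infty+2\sqrt\varepsilon .$$

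*Proof.* Let $s=\min\{2\sqrt\varepsilon,\,1/\|Jv\|_\infty\}$. Applying stability to the exact run, and to the run that Lemma 4.3 gives for $sv$, we get
$$|t(x)-f(x)|\le\varepsilon,\qquad|t(x)+s\langle g,v\rangle-f(x+sv)|\le\varepsilon .$$
Moreover, $|f(x+sv)-f(x)-s\langle\nabla f(x),v\rangle|\le s^2/2$. Together these give $|\langle\nabla f(x)-g,v\rangle|\le2\varepsilon/s+s/2$. Finally, $2\varepsilon/s\le\sqrt\varepsilon+2\varepsilon\|Jv\|_\infty$ and $s/2\le\sqrt\varepsilon$. ∎

For a subspace $K$ with orthogonal projection $\Pi$, put
$$\kappa(K)=\max\{\|Jv\|_\infty: v\perp K,\ \|v\|\le1\}.$$
The theorem gives
$$\|(I-\Pi)(\nabla f(x)-g)\|\le2\varepsilon\kappa(K)+2\sqrt\varepsilon .\tag{4.1}$$
In particular, the error of AD is within $2\varepsilon\tau+2\sqrt\varepsilon$ of the span of the first $r_\tau(x)$ right singular vectors of $J$.

No method can avoid an error of order $\sqrt\varepsilon$. Adding $\varepsilon\sin(x_1/\sqrt\varepsilon)$ to $f$ changes its gradient by that order, while only doubling $\varepsilon$ and the Lipschitz constant.

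**Example 4.5** (Bisection). Let $t$ solve $F(y,x)=0$ for $y\in[0,1]$ by bisection. Assume that $F$ is $C^2$, that $\partial_yF\ge c>0$, and that there is a root $y^*$. Assume also that the evaluations of $F$ contribute rows of norm $O(u^{-1/2})$. This holds when $F$ is branch-free and rational, and the operands of its products and reciprocals have bounded logarithmic gradients.

The midpoints $y_j$ are locally constant in $x$, so the remaining rows are $\nabla_xF(y_j,x)/(|F(y_j,x)|+\nu)$. We have
$$\nabla_xF(y_j,x)-\nabla_xF(y^*,x)=O(|y_j-y^*|)=O(|F(y_j,x)|).$$
Each such row is therefore a multiple of $\nabla_xF(y^*,x)$ plus $O(1)$. Thus $r_\tau(x)\le1$ for some $\tau=O(\sqrt{T/u})$. The one large direction is the direction prescribed by the implicit function theorem.

**Example 4.6** (Opaque subroutines). Suppose that all rows of norm above $\tau_0$ belong to nodes that depend on $x$ only through $k$ given nodes. These might be the arguments of $k$ table lookups or truncated series. Such rows span a space of dimension at most $k$, so $r_\tau(x)\le k$ for $\tau=\sqrt{2T}\,\tau_0$.

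## 5 Correcting AD

Our algorithms use exact real arithmetic, three-way comparisons and uniform random numbers, each at unit cost.

**Theorem 5.1** (Low-rank correction). *Suppose that, on $x+[-2\sqrt\varepsilon,2\sqrt\varepsilon]^n$, the function $f$ has a $1$-Lipschitz gradient, and $t$ has cost at most $T$ and stably approximates $f$ within $\varepsilon$. Suppose that the exact run at $x$ terminates with cost at most $T$.*

*For any $\tau>0$, with probability at least $9/10$, the algorithm below has cost $O((1+r_\tau(x))\,T)$ and returns $\hat g$ with*
$$\|\hat g-\nabla f(x)\|\le4\cdot10^5\,T^4\varepsilon\tau+6n\sqrt\varepsilon .$$

The algorithm is not told $r_\tau(x)$.

### 5.1 The algorithm

Put $\gamma=1/(5000T^3)$, $\theta=2T\tau/\gamma=10^4T^4\tau$ and $h=\sqrt\varepsilon$. All random choices are independent.

1. Run $t$ at $x$, record the tape and compute $g$.
2. Draw a diagonal $m\times m$ matrix $V$ with entries uniform in $[1,2]$. Draw $b\in[-1,1]^n$ and $\omega\in[-1,1]^m$ uniformly. Let $M=J^{\mathsf T}V^{-1}J$, which is never formed explicitly, and compute $\xi=J^{\mathsf T}\omega$.
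3. Let $K_j=\operatorname{span}(b,Mb,\dots,M^{j-1}b)$, with projection $\Pi_j$. Build orthogonal bases of $K_0=0,K_1,K_2,\dots$ by the Lanczos recurrence, scaling each basis vector so that $\|q_i\|_\infty=1$. Stop at the first $j$ with $\|(I-\Pi_j)\xi\|\le\theta$. Fail if the spaces stop growing before then.
4. Draw $x'$ uniformly from $x+[-h,h]^n$. Compute $\Delta_i=(t(x'+hq_i)-t(x'))/h$ for $i\le j$, and return
$$\hat g=g+\sum_{i\le j}\bigl(\Delta_i-\langle g,q_i\rangle\bigr)\frac{q_i}{\|q_i\|^2}.$$

Because $M$ is symmetric, $Mq_i$ needs to be orthogonalised only against $q_i$ and $q_{i-1}$. Each round of step 3 therefore costs $O(T)$. The evaluation points in step 4 have absolutely continuous distributions, so almost surely each of these runs terminates with cost at most $T$. The total cost is $O((1+j)T)$.

### 5.2 The algorithm stops soon

A Krylov space generated by one vector sees only one direction in each eigenspace. The purpose of $V$ is to separate the eigenvalues, an idea taken from [MMM24]. We use the following result.

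**Minami's estimate** ([Min96], in the form of [CGK09, Corollary 2.4]). Let $H$ be a fixed symmetric $m\times m$ matrix. Let $D$ be diagonal, with independent entries whose densities are at most $1$. The probability that $H+D$ has at least two eigenvalues in a given interval of length $\ell$ is at most $(\ell m)^2/2$.

**Lemma 5.2.** *With probability at least $1-16\gamma m^3$, any two nonzero eigenvalues $\lambda\ge\lambda'$ of $M$, listed with multiplicity, satisfy $\lambda-\lambda'\ge\gamma\lambda$.*

*Proof.* Let $G=JJ^{\mathsf T}$, and let $\sigma_i$ be the nonzero singular values of $J$. The nonzero eigenvalues of $M$ are those of $V^{-1/2}GV^{-1/2}$. The $i$-th of them lies in $[\sigma_i^2/2,\sigma_i^2]$, because $J^{\mathsf T}J/2\preceq M\preceq J^{\mathsf T}J$.

Consider the numbers $\chi=\sigma_i^2(1-\gamma)^l$ for integers $0\le l\le1/\gamma$. There are at most $2m/\gamma$ of them. If $\lambda-\lambda'<\gamma\lambda$, then both eigenvalues lie in $[(1-2\gamma)\chi,\chi]$ for one such $\chi$.

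We now apply Sylvester's law of inertia. The number of eigenvalues above $\chi$ is the number of positive eigenvalues of $G/\chi-V$. The number that are at least $(1-2\gamma)\chi$ is the number of nonnegative eigenvalues of $G/\chi-V+2\gamma V$. Since $2\gamma V\preceq4\gamma I$, the matrix $G/\chi-V$ must have two eigenvalues in $[-4\gamma,0]$.

By Minami's estimate this has probability at most $8\gamma^2m^2$. Sum over $\chi$. ∎

**Lemma 5.3.** *Let $k=r_\tau(x)$. With probability at least $19/20$, step 3 stops with $j\le2k$.*

*Proof.* Put $A=V^{-1/2}J$, so that $M=A^{\mathsf T}A$. Let $e_1,\dots,e_n$ be orthonormal eigenvectors of $M$, with eigenvalues $\lambda_i=s_i^2$. At most $k$ of the $s_i$ exceed $\tau$.

Each $e_i$ has a coordinate of size at least $n^{-1/2}$. Conditioning on the other coordinates of $b$ gives $\Pr[|\langle b,e_i\rangle|<\gamma\sqrt n]\le\gamma n$. Outside an event of probability at most $16\gamma m^3+\gamma n^2<1/20$, the conclusion of Lemma 5.2 therefore holds, and $|\langle b,e_i\rangle|\ge\gamma\sqrt n\ge\gamma\|b\|$ for all $i$. Assume both.

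We claim that $s_i\operatorname{dist}(e_i,K_{2k})\le\tau/\gamma$ for every $i$. This is clear if $s_i\le\tau/\gamma$. Otherwise $k\ge1$, and we consider
$$P(\lambda)=\Bigl(\frac{\lambda}{\lambda_i}\Bigr)^{k}\prod_{l\ne i,\ s_l>\tau}\frac{\lambda-\lambda_l}{\lambda_i-\lambda_l}.$$
Its degree is less than $2k$, so $P(M)b\in K_{2k}$. It equals $1$ at $\lambda_i$ and vanishes at the other eigenvalues above $\tau^2$. On $[0,\tau^2]$ each factor of the product has size at most $1/\gamma$, so $|P|\le(\tau/s_i)^{2k}\gamma^{1-k}$ there. Dividing $P(M)b$ by $\langle b,e_i\rangle$, and using $\tau/s_i<\gamma$, we obtain
$$\operatorname{dist}(e_i,K_{2k})\le(\tau/s_i)^{2k}\gamma^{-k}\le\tau/s_i .$$
This proves the claim.

It follows that $(I-\Pi_{2k})A^{\mathsf T}$ has Frobenius norm at most $\sqrt n\,\tau/\gamma$. Since $\xi=A^{\mathsf T}V^{1/2}\omega$ and $\|V^{1/2}\omega\|\le\sqrt{2m}$, we get $\|(I-\Pi_{2k})\xi\|\le2T\tau/\gamma=\theta$. ∎

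### 5.3 The algorithm is accurate

**Lemma 5.4.** *The probability that step 3 stops at an index $j$ with $\kappa(K_j)>20\theta$ is at most $1/20$.*

*Proof.* Condition on $V$ and $b$. Let $j^*\le n$ be the largest index with $\kappa(K_{j^*})>20\theta$. If there is none, there is nothing to prove. Choose a unit vector $v\perp K_{j^*}$ with $\|Jv\|_\infty>20\theta$.

Stopping at some $j\le j^*$ implies
$$|\langle\omega,Jv\rangle|=|\langle(I-\Pi_j)\xi,v\rangle|\le\theta .$$
Condition further on all coordinates of $\omega$ except one at which $|Jv|$ is largest. The displayed event then has probability at most $\theta/\|Jv\|_\infty<1/20$. ∎

*Proof of Theorem 5.1.* By Lemmas 5.3 and 5.4, with probability at least $9/10$ we stop with $j\le2r_\tau(x)$ and $\kappa(K_j)\le20\theta$. The first inequality gives the cost. For the error, write
$$\hat g-\nabla f(x)=(I-\Pi_j)(g-\nabla f(x))+\Pi_j(\nabla f(x')-\nabla f(x))+\sum_{i\le j}\bigl(\Delta_i-\langle\nabla f(x'),q_i\rangle\bigr)\frac{q_i}{\|q_i\|^2}.$$

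By (4.1), the first term has norm at most $40\varepsilon\theta+2\sqrt\varepsilon$. The second has norm at most $\sqrt{n\varepsilon}$.

In the third, $|\Delta_i-\langle\nabla f(x'),q_i\rangle|\le2\varepsilon/h+h\|q_i\|^2/2$ and $1\le\|q_i\|\le\sqrt n$. The summands are orthogonal, so this term has norm at most $\sqrt n\,(2+\sqrt n/2)\sqrt\varepsilon$.

The total is at most $40\varepsilon\theta+6n\sqrt\varepsilon$. ∎

For the bisection of Example 4.5, when it is stable with $\varepsilon=O(u)$, we obtain the gradient of the root with error $O(T^{9/2}\sqrt u)$ and constant overhead. The algorithm is never told that an equation is being solved.

## 6 The rank of rational programs

Call a program *rational* if its only nonlinear primitives are the product and the reciprocal, with the weights of Lemma 4.2. Each node of a tape then computes a rational function of $x$. Its *degree* is the larger of the degrees of its reduced numerator and denominator.

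**Definition 6.1.** Let $t$ be rational, of cost at most $T$ on $U$. Consider its terminating exact runs on $U$ of cost at most $T$.

- The program has *branching at most $B$ at degree $d$* if these runs follow at most $2^B$ paths, and on each path at most $B$ products and reciprocals have degree above $d$.
- The program *does not overflow* if, in these runs, whenever a product, reciprocal or test has an operand with nonzero gradient, all its operands and its numerical result have size at most $1/\nu$.

One can always take $B=T$. If all degrees are at most $d$, one can take $B$ to be the maximum number of tests in a run.

We use **Bézout's inequality** [Hei83]: the sum of the degrees of the irreducible components of an intersection of complex affine varieties is at most the product of the degrees of the varieties.

**Lemma 6.2.** *Let a straight-line program of linear operations, products and reciprocals compute a partial map $\mathbb C^k\rightharpoonup\mathbb C^k$. Suppose that $l$ of its nonlinear operations have degree at most $d$, and that there are $N$ others. Then each fibre contains at most $2^N(ld+1)^k$ points at which the program is defined and its Jacobian is invertible.*

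*Proof.* Let $\Gamma$ be the closure of the joint graph of the $l$ functions. After clearing denominators, $k$ generic hyperplanes pull back to $k$ equations of degree at most $ld+1$. Hence $\deg\Gamma\le(ld+1)^k$.

Introduce one coordinate for each of the other $N$ operations. Every node is now an affine function of the coordinates, and each of these $N$ operations is described by an equation of degree at most two. Each point to be counted gives an isolated point of the intersection of $\Gamma\times\mathbb C^N$ with these $N$ equations and $k$ affine equations. Apply Bézout's inequality. ∎

**Theorem 6.3** (Rank bound). *On a cube $Q$ of side $\rho$, let $t$ be rational, of cost at most $T$, without overflow, and of branching at most $B$ at degree $d\ge1$. Put $\Lambda=64\,T^3d\ln(1/\nu)/\sqrt u$. For $y$ uniform in $Q$, every $\tau>0$ and every $k\ge1$,*
$$\Pr[r_\tau(y)\ge k]\le4^B\Bigl(\frac{\Lambda}{\rho\tau}\Bigr)^k .$$

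*Proof.* We may assume $k\le n$. Put $W=2/\sqrt u$ and
$$\phi(a)=\int_0^a\frac{ds}{|s|+\nu^2/3}.$$
Consider a nonzero row $w\nabla a_j^{\mathsf T}$ of $J$. The absence of overflow gives $|a_j|\le1/\nu$. It also gives $\mu\ge\nu^2/3$ in the case of a product, and $|a_j|\ge\nu$ in the case of a reciprocal. In all cases, including tests, it follows that $w\le W\phi'(a_j)$. The interval $\phi([-1/\nu,1/\nu])$ has length
$$R=2\ln(1+3/\nu^3)\le8\ln(1/\nu).$$

Fix a path, and let $C\subseteq Q$ be the set of inputs that follow it. Fix $k$ rows and $k$ columns, and let $a$ be the vector of the $k$ corresponding operands. The resulting minor of $J$ vanishes unless $a\in[-1/\nu,1/\nu]^k$. Its size is at most $W^k$ times the size of the Jacobian determinant of $\phi\circ a$ in the $k$ chosen variables.

Freeze the other variables, and apply the area formula together with Lemma 6.2. Then integrate over the frozen variables. This gives
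$$\frac1{\operatorname{vol}Q}\int_C|\text{minor}|\le2^B\Bigl(\frac{WR\,(Td+1)}{\rho}\Bigr)^k .$$

By the Cauchy–Binet formula, $\sigma_k^k\le\sigma_1\cdots\sigma_k$ is at most the sum of the sizes of all $k\times k$ minors. There are at most $(2T^2)^k$ minors for each path, and at most $2^B$ paths. Since $2T^2\cdot WR\,(Td+1)\le\Lambda$, we obtain $\mathbb E[\sigma_k^k]\le4^B(\Lambda/\rho)^k$. Markov's inequality completes the proof. ∎

**Remark 6.4.** Let $u=2^{-p}$ and fix a small $s>0$. Suppose that $T$, $d$, $\ln(1/\nu)$ and $\varepsilon/u$ are all at most $u^{-s}$, and take $\tau=u^{-s}\Lambda$. On at least seven eighths of a unit cube, the rank is then below $(2B+3)/(sp)$. The error in Theorem 5.1 is $O(u^{1/2-11s})$, which is close to the unavoidable $\sqrt\varepsilon$. The next section gives up some accuracy in exchange for a guarantee at every point.

## 7 The optimal overhead

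### 7.1 The statement and the upper bound

Let $p$ be an integer, and put $u=2^{-p}$ and $\beta=2^{p/100}$. Let $n\le T\le\beta$ and $e^{-\beta}\le\nu\le u$.

**Definition 7.1.** A rational program $t$ is *$(n,T,B,p)$-admissible for $f$ at $x$* if the following hold on $x+[-1,1]^n$:

1. $f$ has a $1$-Lipschitz gradient, and $t$ stably approximates $f$ within $u^{3/4}$;
2. $t$ has cost at most $T$ and does not overflow;
3. $t$ has branching at most $B$ at degree $\beta$.

An *algebraic computation tree* applies $+,-,\times,\div$ and three-way sign tests to inputs, earlier results and arbitrary real constants. Its leaves output such values. Division by zero counts as failure. A *randomised tree* is a measurable probability distribution on trees. For a fixed program text, our algorithm is such a tree, with $x$ and the real constants of the program as its inputs.

**Theorem 7.2** (Optimal overhead). *For all sufficiently large $p$, the following hold.*

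1. *A randomised algorithm, given any $(n,T,B,p)$-admissible program, with probability at least $2/3$ computes $\nabla f(x)$ within $2^{-p/20}$ at cost*
$$O\bigl(T\,(1+\min\{n,B/p\})\bigr).$$
2. *Suppose that $p\le B\le T$ and $T\ge36p$. There is a family of $(n,T,B,p)$-admissible programs, differing only in their real constants, for which every randomised tree with this accuracy and success probability needs $\Omega(T\min\{n,B/p\})$ steps.*

*Proof of (1).* Put $\rho=\beta^{-8}$ and $\tau=64\beta^{64}$. Draw $y$ uniformly from the cube of side $\rho$ centred at $x$. Run the algorithm of Section 5 at $y$, with $\varepsilon=u^{3/4}=\beta^{-75}$. Its hypotheses hold almost surely.

We have $\Lambda\le64\beta^{55}$, so Theorem 6.3 gives $\Pr[r_\tau(y)\ge k]\le4^B\beta^{-k}$. Thus $r_\tau(y)<100(2B+3)/p$ with probability at least $7/8$. We also always have $r_\tau(y)\le n$.

By Theorem 5.1, with probability at least $\frac78\cdot\frac9{10}>\frac23$ the cost is as stated, and the distance from the result to $\nabla f(x)$ is at most
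$$4\cdot10^5\cdot64\,\beta^{4-75+64}+6\beta^{1-75/2}+\rho\sqrt n .$$
For large $p$ this is less than $\beta^{-5}=2^{-p/20}$. ∎

The rest of this section proves (2).

### 7.2 Programs that need every sweep

Take $\nu=u$ and $x=0$, and fix positive integers $k\le n$ and $L$. The constants of the program are $\delta$ and $z=c+\delta\alpha$, where
$$0<\delta\le\frac{u}{4k},\qquad c\in\{0,\dots,2^L-1\}^k,\qquad\alpha\in[-1,1]^k .\tag{7.1}$$
The intended function is $f(x)=\sum_{i\le k}\alpha_ix_i$. Extracting any one $\alpha_i$ requires removing an $L$-bit integer from $z_i$. The program performs only one such removal, after forming an integer combination of the $z_i$.

1. For each $i\le k$, start from $y_i=w_i=0$. For $j=1,\dots,p$, let $s=\pm1$ be the sign of $x_i-y_i$, and set $y_i\leftarrow y_i+s2^{-j}$ and $w_i\leftarrow2w_i+sz_i$.
2. Put $q=p+L+\lceil\log_2k\rceil$ and $Z=2^q+\sum_iw_i$. For $j=q,\dots,0$, subtract $2^j$ from $Z$ if $Z-(2^j-\frac12)$ is positive.
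3. Return $(2^{-p}Z)\cdot(1/\delta)$.

**Lemma 7.3.** *For large $p$, this program is $(n,T,B,p)$-admissible for $f$ at $0$ whenever $9kp+3L\le T$ and $kp\le B$.*

*Proof.* Consider any rounded run on $[-1,1]^n$. By induction, $|x_i-y_i|\le2^{-j}+\nu$ after round $j$ of step 1. At the end of that step, $2^py_i$ is an integer, $|y_i|<1$ and $w_i=2^py_iz_i$.

The initial value of $Z$ is therefore an integer in $(0,2^{q+1})$ plus the remainder $2^p\delta\sum_iy_i\alpha_i$. This remainder has size at most $1/4$. Every number tested in step 2 thus has size at least $1/4>\nu$, so the tests are answered correctly, and step 2 leaves exactly the remainder.

Step 3 returns $\sum_iy_i\alpha_i$ with rounding error at most $4ku+u$. The total error is at most $7ku\le u^{3/4}$.

The exact run terminates when no $x_i$ is dyadic. Its cost is at most $5kp+k+3(q+1)+4\le9kp+3L$. The $kp$ outcomes in step 1 determine those in step 2, so there are at most $2^{kp}$ paths. On each path, both nonlinear operations have constant operands. The only nonconstant tested numbers are the $x_i-y_i$, which have size at most $2$. ∎

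### 7.3 A lower bound for randomised trees

We use the **Baur–Strassen theorem** [BS83]: a polynomial computed with $s$ products and any number of linear operations can be computed, together with its gradient, with $3s$ products.

Call a nonzero real polynomial $H$ on $\mathbb R^k$ *flat* if the Jacobian determinant of $\nabla H/H$ vanishes identically. The following lemma is proved in Appendix A.

**Lemma 7.4.** *If $H$ is flat, there are an open set $\Omega\subseteq\mathbb R^k$ with null complement and volume-preserving bijections $\Phi_s:\Omega\to\Omega$, for $s\in\mathbb R$, with the following properties. We have $\|\Phi_s(\alpha)-\alpha\|=|s|$, and $P\circ\Phi_s=P$ for every polynomial factor $P$ of $H$.*

**Proposition 7.5.** *Let $\eta=1/(30k)$. Suppose that a randomised tree, on every input $(z,\delta)$ as in (7.1), with probability at least $2/3$ outputs within $S$ steps a vector within $\eta$ of $\alpha$. Then $S\ge k(L-5)/17$.*

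*Proof.* **Fixing a tree.** Choose $c$ and $\alpha$ uniformly, and fix a sequence of permitted values $\delta_l\to0$. By the reverse Fatou lemma, with probability at least $2/3$ the random tree succeeds on $(c+\delta_l\alpha,\delta_l)$ for infinitely many $l$. Fix one tree for which this remains true over the choice of $(c,\alpha)$.

This tree has at most $3^S$ complete paths of length at most $S$. We discard those that divide by the zero rational function, since no input completes them.

Along a path $\pi$, represent each value by a numerator and a denominator in $\mathbb R[z,\delta]$. We use the usual rules for fractions, without cancelling, which takes at most three products per step. Let $\mathcal P_\pi$ be the list of the nonzero polynomials so obtained, together with the $k+1$ inputs. Their product $F_\pi$ can be computed with at most $5S+k$ products.

For a nonzero polynomial $P$, define the nonzero polynomial $P^c$ by
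$$P(c+\delta\alpha,\delta)=\delta^{e}\bigl(P^c(\alpha)+O(\delta)\bigr)$$
for the appropriate $e\ge0$. Then $F_\pi^c$ is the product of the $P^c$ for $P\in\mathcal P_\pi$.

**For each $\pi$, at most $2^{15S+3k}$ values of $c$ make $F_\pi^c$ non-flat.** For each such $c$, the rational map $\psi_c=\nabla F_\pi^c/F_\pi^c$ on $\mathbb C^k$ is dominant. A generic $\zeta\in\mathbb C^k$ is therefore attained by every one of these finitely many maps, at a point $\alpha_c$ where the Jacobian is invertible.

The map
$$(\alpha,\delta)\mapsto\delta\,(\nabla_zF_\pi/F_\pi)(c+\delta\alpha,\delta)$$
extends holomorphically to a neighbourhood of $(\alpha_c,0)$, and equals $\psi_c$ at $\delta=0$. Fix a sufficiently small $\delta>0$. By the implicit function theorem, the system
$$\delta\,\nabla_zF_\pi(z,\delta)-\zeta F_\pi(z,\delta)=0$$
has a solution near each such $c$, at which $F_\pi\ne0$ and the Jacobian in $z$ is invertible. These solutions are distinct. The Baur–Strassen theorem and Lemma 6.2, with $l=0$, bound their number by $2^{3(5S+k)}$.

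**If $F_\pi^c$ is flat for every $\pi$, then fewer than a quarter of the $\alpha$ succeed infinitely often.** Fix such a $c$. Let $C_\pi$ be the set of $\alpha\in\mathbb R^k$ such that $F_\pi^c(\alpha)\ne0$ and the input $(c+\delta\alpha,\delta)$ follows $\pi$ for all small $\delta>0$. These sets are pairwise disjoint.

Where $F_\pi^c(\alpha)\ne0$, the signs of all values along $\pi$ stabilise as $\delta\to0$. Membership of $C_\pi$ therefore depends only on the numbers $P^c(\alpha)$ for $P\in\mathcal P_\pi$. The same is true of the limit $o_\pi(\alpha)\in[-\infty,\infty]^k$ of the output. Up to a null set, every $\alpha$ that succeeds infinitely often lies in one of the sets
$$E_\pi=\{\alpha\in C_\pi\cap[-1,1]^k:\ \|o_\pi(\alpha)-\alpha\|\le\eta\}.$$

Apply Lemma 7.4 to $F_\pi^c$. The maps $\Phi_s$ preserve both $C_\pi\cap\Omega$ and $o_\pi$. For $s\ge0$, a point $\alpha'\in\Phi_s(E_\pi\cap\Omega)$ thus satisfies
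$$s-\eta\le\|\alpha'-o_\pi(\alpha')\|\le s+\eta .$$
Consequently, the eleven sets $\Phi_{3j\eta}(E_\pi\cap\Omega)$, for $0\le j\le10$, are disjoint. They have equal volume and lie in $C_\pi\cap[-1-\frac1k,1+\frac1k]^k$. Summing over $\pi$ gives
$$11\sum_\pi\operatorname{vol}E_\pi\le2^k(1+1/k)^k\le2^ke .$$
The claim follows because $e/11<1/4$.

**Counting.** The success probability is at least $2/3$. Hence at least a quarter of all $c$ make some $F_\pi^c$ non-flat, and so
$$2^{kL-2}\le3^S\,2^{15S+3k}\le2^{17S+3k}.$$
This gives $S\ge k(L-5)/17$. ∎

*Proof of Theorem 7.2(2).* Take $k=\min\{n,\lceil B/(36p)\rceil\}$ and $L=\lfloor T/6\rfloor$. Then $kp\le B$ and $kp\le T/18$, so Lemma 7.3 applies. The first $k$ coordinates of $\nabla f(0)$ are $\alpha$, and $2^{-p/20}\le1/(30k)$ for large $p$. Proposition 7.5 now gives
$$S\ge k(L-5)/17=\Omega(T\min\{n,B/p\}).\qquad∎$$

## 8 Related work

Correctness of AD for languages with conditionals or recursion is established in [AP20, LYRY20, MP21, HLMS23, LV22]. Those results concern the function that the program denotes. So do the if-problem of Beck and Fischer [BF94] and the subgradient algorithm of Kakade and Lee [KL18]. Our use of tapes in Lemma 3.3 follows the trace arguments of [AP20, MP21].

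The closest positive results about intended functions concern iterative solvers. Gilbert [Gil92] and Christianson [Chr94] treat attracting fixed points, and Bolte, Pauwels and Vaiter [BPV22] treat nonsmooth iterations under a contraction hypothesis. Implicit differentiation, as automated in [BB+22], requires the user to supply the equation being solved. Where they apply, these methods can be more accurate than ours. They can also be cheaper, for instance when a program solves many independent equations. Theorems 4.4 and 5.1 differ in assuming nothing about the form of the algorithm.

Hückelheim et al. [HM+24] catalogue failures caused by lookup tables, quadrature and stopping rules. Moré and Wild [MW14] compare AD with finite differences for noisy computations. Derivatives of branch conditions are used by Griewank [Gri13] for piecewise linearisation, and by Kreikemeyer and Andelfinger [KA23] to estimate smoothed gradients. Maheswaranathan et al. [MM+19] concentrate finite differences on a subspace of surrogate gradients. Linnainmaa [Lin76] used derivatives to estimate rounding errors, and Lemma 4.3 argues in the opposite direction. We know of no earlier result that derives a subspace containing the error of AD from stability, or that bounds its dimension by branching.

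The stopping test in Section 5 is a version of the a posteriori estimator of Halko, Martinsson and Tropp [HMT11]. The use of a single Krylov vector, with eigenvalues separated by a random perturbation and Minami's estimate, is due to Meyer, Musco and Musco [MMM24]. We use a multiplicative perturbation because we need relative gaps. The integration argument of Section 6 is in the tradition of quantitative tame geometry [YC04].

Proposition 7.5 belongs to the degree method [BS83, Ben83]. Its use of leading terms and a gradient map to handle randomised trees follows Grigoriev [Gr99]. Lemma 7.4 adapts the argument of Gordan and Noether [GN76] on vanishing Hessians. The programs of Section 7.2 combine many costly instances and solve only the combination, an idea familiar from homomorphic time-lock puzzles [MT19].

Two questions remain open. The first is whether Theorem 7.2(1) holds without stability. The second is whether Theorem 7.2(2) holds for programs that tolerate rounding in every operation.

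## Appendix A. Flat polynomials

*Proof of Lemma 7.4.* Let $\psi=\nabla H/H$. Its Jacobian determinant vanishes, so its components are algebraically dependent over $\mathbb R$. Choose a nonzero real polynomial $R$ of least degree with $R\circ\psi=0$, and put $v=(\nabla R)\circ\psi$. By minimality, $v$ is not identically zero. It is holomorphic on $X=\{\alpha\in\mathbb C^k:H(\alpha)\ne0\}$.

The matrix $D\psi$ is symmetric, so differentiating $R\circ\psi=0$ gives $(D\psi)v=0$. Thus $\psi$, and with it $v$, is constant along the integral curves of $v$. These curves are therefore locally the lines $\alpha+sv(\alpha)$.

The polynomial $q(s)=H(\alpha+sv(\alpha))$ satisfies $q'=\langle\psi(\alpha),v(\alpha)\rangle\,q$ near $0$. Comparing degrees shows that $q$ is a nonzero constant. It follows that the whole complex line lies in $X$, and that $\psi$ and $v$ are constant on it. Every polynomial factor of $H$ is also constant on it.

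For each complex $s$, the map $\alpha\mapsto\alpha+sv(\alpha)$ is now a biholomorphism of $X$, with inverse $\alpha\mapsto\alpha-sv(\alpha)$. So the polynomial $s\mapsto\det(I+sDv(\alpha))$ has no complex zero, and is constant. Its linear coefficient gives $\operatorname{div}v=0$.

Let $\Omega=\{\alpha\in\mathbb R^k:H(\alpha)\ne0,\ v(\alpha)\ne0\}$, which is open and has null complement. Since $\|v\|$ is constant along the integral curves, the field $v/\|v\|$ is also divergence-free. Its flow
$$\Phi_s(\alpha)=\alpha+s\,\frac{v(\alpha)}{\|v(\alpha)\|}$$
is defined on $\Omega$ for all real $s$, and preserves volume by Liouville's theorem. It moves each point a distance $|s|$ along a line on which every factor of $H$ is constant. ∎
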